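# Matrix-Valued Mean-Field-Type Games with Spectral Costs: Log-Determinant Criteria and Endogenous Risk-Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrix-valued linear-quadratic mean-field-type games in which each decision-maker minimizes a spectral function of its $d\times d$ cost matrix instead of its trace. There is one regime, the initial state is deterministic, and the coefficients are bounded uniformly in $d$.

As $d\to\infty$, log-determinant criteria are solved, among all adapted strategies, by the Riccati feedback of the exponential risk-sensitive game, provided its risk indices solve an explicit calibration problem. Poisson jumps are allowed. Convex criteria are capped near their pole and require a stability inequality. Calibration is possible for all small curvatures if the risk-neutral Riccati system has a bounded solution, and for every concave log-determinant under full cooperation.

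We prove a converse for a single team with zero initial state and nondegenerate Brownian noise, input and terminal weight. If a bounded linear feedback is asymptotically optimal for a smooth, strictly increasing criterion of at most exponential growth, then the criterion agrees to first order, on the limiting spectrum, with a trace or a log-determinant. In particular, such feedbacks are strictly suboptimal for the matrix exponential. With scalar coefficients, the stability inequality is also necessary.

## 1 Introduction

Portfolio risk depends on correlations, so it is described by a matrix. The same holds for the cost of a matrix-valued linear system. If the columns of the state $X$ and of the control $U$ represent assets, the portfolio with weights $x$ incurs the cost $x^\top\mathbf Lx$, where
$$\mathbf L=X_T^\top Q(T)X_T+\int_0^T(X^\top QX+U^\top RU)\,dt .$$

Barreiro-Gomez, Duncan and Tembine [1] solved matrix-valued mean-field-type games by the direct method, that is, by Itô's formula and completion of squares [2]. Their criteria are $\mathbb E\operatorname{trace}\mathbf L$ and $\lambda^{-1}\log\mathbb Ee^{\lambda\operatorname{trace}\mathbf L}$, and the second is treated without jumps. Neither criterion sees the off-diagonal entries of $\mathbf L$, and the resulting strategies act on each column separately.

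The goal of this work is to answer the following question. *If decision-makers care about the whole spectrum of $\mathbf L$, through $\mathbb E\operatorname{trace}f(\mathbf L)$, for which $f$ does a Riccati feedback still solve the game?* The columns are now coupled by the cost, and a strategy can react to the correlations accumulated so far. The natural guess is $f(x)=e^{\lambda x}$. In large dimension the answer turns out to be the logarithm.

For scalar costs, the special role of the exponential is classical [3, 4]. Glover and Doyle [5] identified the exponential criterion of a linear controller with a log-determinant of its closed-loop transfer function. That determinant is deterministic and is defined only for linear controllers. Ours is taken of the realized cost of an arbitrary strategy.

The closest work on large matrix control problems is by Gangbo, Jekel, Nam and Palmer [6, 7]. For one controller, Gaussian noise and convex costs that are additive in time, they prove convergence of the value to that of a non-commutative control problem. The criteria below are not additive in time and need not be convex, and we find the strategies explicitly.

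Several ideas come from random matrix theory. Our calibration equation is of Marchenko–Pastur type [8]. Biane [9] showed that free conditional expectations of resolvents are resolvents, and resolvents along characteristics are used as approximate martingales in [10]. Variational formulas for logarithmic potentials of free convolutions, without control, appear in [11, 12].

### Our contribution

- Theorem 1 shows that the risk-sensitive strategies of [1], with calibrated indices, form an asymptotic Nash equilibrium for log-determinant criteria. The indices are determined by the equilibrium itself. Jumps enter only through their covariance.
- Theorem 2 shows, for a nondegenerate Brownian team problem, that the trace and the log-determinants are the only smooth criteria that a bounded linear feedback can solve.
- Corollary 3 determines, for scalar coefficients, exactly which positive risk indices arise from a spectral criterion. They all lie below half of the breakdown index.

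| | [1], risk-sensitive | [7] | this work |
|---|---|---|---|
| Criterion | exponential of a trace | convex, additive in time | spectral function of the total cost |
| Dimension | fixed | large | large |
| Several decision-makers | ✓ | | ✓ |
| Poisson jumps | | | ✓ |
| Semi-explicit strategies | ✓ | | ✓ |

Section 2 states the model and Section 3 the results. Section 4 compares spectral and exponential criteria. Section 5 contains the proofs.

### Notation and Preliminaries

We write $\tau=d^{-1}\operatorname{trace}$, $\|Z\|$ for the operator norm, and $|Z|_p=(\tau|Z|^p)^{1/p}$. The symbol $\top$ denotes transposition without conjugation. A scalar added to a matrix stands for a multiple of the identity.

All data may depend on $d$, except $T$, $n$, the jump rate and the criteria. *Bounded* means bounded uniformly in $d$ and $t$, in operator norm. Constants $C,c>0$ do not depend on $d$, and $o(1)$ refers to $d\to\infty$.

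## 2 Problem Formulation

Let $B$ be a $d\times d$ matrix of independent Brownian motions. Let $\tilde N$ be an independent matrix of independent compensated Poisson processes of rate $\nu\ge0$. For constant bounded matrices $S_0,M_0$, set
$$\xi=d^{-1/2}(S_0B+M_0\tilde N),\qquad \Sigma=S_0S_0^\top+\nu M_0M_0^\top .$$
The factor $d^{-1/2}$ keeps the spectrum of the cost of order one.

Decision-maker $i\in\{1,\dots,n\}$ chooses a progressively measurable, square-integrable control $U_i$ with $d$ columns and at most $Cd$ rows. Put $\bar X=\mathbb EX$, $\bar U_i=\mathbb EU_i$, $Y=X-\bar X$ and $u_i=U_i-\bar U_i$. The state is that of [1] with one regime:
$$dX=\Big[B_1Y+\hat B_1\bar X+\sum_j(B_{2j}u_j+\hat B_{2j}\bar U_j)\Big]dt+d\xi,\qquad X(0)=X_0 .$$
Hats abbreviate the sums $B_1+\bar B_1$, $Q_i+\bar Q_i$, and so on, of [1]. The *cost matrix* of $i$ is
$$\begin{aligned}\mathbf L_i={}&Y_T^\top Q_i(T)Y_T+\bar X_T^\top\hat Q_i(T)\bar X_T\\&+\int_0^T\big(Y^\top Q_iY+u_i^\top R_iu_i+\bar X^\top\hat Q_i\bar X+\bar U_i^\top\hat R_i\bar U_i\big)dt .\end{aligned}$$
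Its trace is the cost in [1]. The coefficients and $X_0$ are deterministic and bounded. The weights are symmetric, with $Q_i,\hat Q_i\succeq0$ and $R_i,\hat R_i\succeq c$.

**Definition 1 (Spectral criterion).** For an increasing function $f_i$ on $[0,\infty)$, let $J_i=\mathbb E\,\tau f_i(\mathbf L_i)$. The *log-determinant criterion* of curvature $\kappa$ is given by
$$f_\kappa(x)=-\kappa^{-1}\log(1-\kappa x),\qquad f_0(x)=x .$$
For $\kappa>0$ this function has a singularity at $1/\kappa$. A *cap at level* $b<1/\kappa$ is a convex $C^2$ function that equals $f_\kappa$ on $[0,b]$ and is affine for large $x$.

**Definition 2 (Asymptotic Nash equilibrium).** A profile of feedback laws is an *asymptotic Nash equilibrium* if no decision-maker can lower $J_i$ by more than $o(1)$ with any admissible control while the others keep their feedback laws. For $n=1$ we say *asymptotically optimal*.

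*Full cooperation* is the case of one decision-maker with control $(U_1,\dots,U_n)$ and cost matrix $\sum_i\mathbf L_i$.

## 3 Main Results

### 3.1 Log-Determinant Case

For $\theta\in\mathbb R^n$, consider the strategies
$$u_i=-K_iY,\quad K_i=R_i^{-1}B_{2i}^\top P_i,\qquad \bar U_i=-\bar K_i\bar X,\quad\bar K_i=\hat R_i^{-1}\hat B_{2i}^\top\bar P_i. \tag{1}$$
Here, with $A_c=B_1-\sum_jB_{2j}K_j$ and $\bar A_c=\hat B_1-\sum_j\hat B_{2j}\bar K_j$,
$$\begin{aligned}&\dot P_i+A_c^\top P_i+P_iA_c+Q_i+K_i^\top R_iK_i+\theta_iP_i\Sigma P_i=0,&&P_i(T)=Q_i(T),\\&\dot{\bar P}_i+\bar A_c^\top\bar P_i+\bar P_i\bar A_c+\hat Q_i+\bar K_i^\top\hat R_i\bar K_i=0,&&\bar P_i(T)=\hat Q_i(T).\end{aligned}\tag{2}$$
When $M_0=0$, this is the risk-sensitive Nash system of [1, Theorem 2] with $\lambda_i=d\theta_i/2$. Put $D_i=X_0^\top\bar P_i(0)X_0$.

We need two scalar functions. First, freeze all gains, and let $P^\vartheta$ solve the first equation of (2) with $\theta_i$ replaced by a parameter $\vartheta$. Set $\tilde A=A_c+\vartheta\Sigma P^\vartheta$ and
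$$\dot\Gamma^\vartheta=\tilde A\Gamma^\vartheta+\Gamma^\vartheta\tilde A^\top+\Sigma,\quad\Gamma^\vartheta(0)=0,\qquad \rho_i(\vartheta)=\int_0^T\tau\big(\Sigma(P^\vartheta+\vartheta P^\vartheta\Gamma^\vartheta P^\vartheta)\big)dt .$$
Second, freeze only the other gains and put $A=B_1-\sum_{j\ne i}B_{2j}K_j$. For $\vartheta\le0$, let
$$\dot\Pi+A^\top\Pi+\Pi A+Q_i-\Pi(B_{2i}R_i^{-1}B_{2i}^\top-\vartheta\Sigma)\Pi=0,\qquad\Pi(T)=Q_i(T). \tag{3}$$
This standard Riccati equation has a bounded solution $\Pi^\vartheta\succeq0$. Set $\Lambda_i(\vartheta)=\vartheta\int_0^T\tau(\Sigma\Pi^\vartheta)dt$.

**Definition 3 (Calibration).** A bounded $\theta$ is *calibrated* to $\kappa\in\mathbb R^n$ if (2) has a bounded solution and the following holds for each $i$.

- If $\kappa_i=0$, then $\theta_i=0$.
- If $\kappa_i>0$, then $\Omega_i=\kappa_i^{-1}-\rho_i(\theta_i)-D_i\succeq c$, $\theta_i=\tau(\Omega_i^{-1})$, and
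$$\rho_i'(\theta_i)\,\tau(\Omega_i^{-2})\le1-c. \tag{4}$$
- If $\kappa_i<0$, put $a=1/|\kappa_i|$ and $r(w)=\tau[(w+D_i)^{-1}]$. Then $\theta_i=-r(w)$ for a minimizer $w\in[a,\infty)$ of
$$\Psi(w)=\tau\log(w+D_i)+(a-w)r(w)-\Lambda_i(-r(w)).$$

In all three cases (see Section 5.4 for the last),
$$\theta_i=\kappa_i\,\tau\big[(1-\kappa_i(D_i+\rho_i(\theta_i)))^{-1}\big]. \tag{5}$$

**Theorem 1.** *Let $\theta$ be calibrated to $\kappa$. For $\kappa_i\le0$ let $f_i=f_{\kappa_i}$. For $\kappa_i>0$ let $f_i$ be any cap of $f_{\kappa_i}$ at a level sufficiently close to $1/\kappa_i$, independently of $d$. Then (1) is an asymptotic Nash equilibrium, and*
$$J_i=\tau f_{\kappa_i}\big(D_i+\rho_i(\theta_i)\big)-\frac{\theta_i}{\kappa_i}\Big(\rho_i(\theta_i)-\int_0^T\tau(\Sigma P_i)dt\Big)+o(1). \tag{6}$$
*The second term is read as zero when $\kappa_i=0$.*

**Corollary 1.** *(a) If (2) has a bounded solution for $\theta=0$, a calibrated $\theta$ exists for every $\kappa$ in a neighborhood of $0$ that does not depend on $d$. The signs of the $\kappa_i$ may be mixed.*

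*(b) For one decision-maker or under full cooperation, and for any horizon, a calibrated index exists for every $\kappa\le0$ and every sufficiently small $\kappa>0$.*

*Proof.* (a) For small $\theta$, the solution of (2) is bounded and continuous in $\theta$, and $\rho_i,\rho_i',\Lambda_i''$ are bounded near $0$. For small $\kappa$, the right side of (5) therefore maps the box $\prod_i[-2|\kappa_i|,2|\kappa_i|]$ into itself. Take a Brouwer fixed point.

If $\kappa_i>0$, the left side of (4) is $O(\kappa_i^2)$. If $\kappa_i<0$, Section 5.4 shows that $w=a+\rho_i(\theta_i)$ and every minimizer of $\Psi$ solve $w=a+\Lambda_i'(-r(w))$. The right side has Lipschitz constant $O(a^{-2})$, so these solutions coincide.

(b) The risk-neutral equations are standard, so (a) applies. For $\kappa<0$, the function $\Psi$ does not depend on $\theta$. It has a minimizer because $\Psi(w)\ge\log w-1$. ∎

### 3.2 General Spectral Case

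For the converse we assume:

**(N)** $n=1$, $M_0=0$, $X_0=0$, and $Q(T),\ \Sigma,\ B_2B_2^\top\succeq c$.

**(F)** $f\in C^2[0,\infty)$, $f'>0$, and $|f''(x)|\le Ce^{Cx}$.

**Theorem 2.** *Assume (N) and (F). Suppose that $U=-KX$, with bounded deterministic gains $K=K_d(t)$, is asymptotically optimal along a sequence of dimensions. Then, along a subsequence, the spectral distribution of $\mathbf L$ converges in probability to a law $\mu$ with infinite compact support, and*
$$1/f'\ \text{ is affine on }\operatorname{supp}\mu .$$
*If the gains are those of (1)–(2) for a fixed $\theta>0$, with $P$ bounded, then also $\limsup\theta^2\rho'(\theta)<1$ along the original sequence.*

**Corollary 2.** *Assume (N) and (F), and let $f$ be real-analytic on $[0,\infty)$. Some bounded linear feedback is asymptotically optimal if and only if $f=\alpha f_\kappa+\beta$ with $\alpha>0$ and $\kappa\le0$. For every other such $f$, including $e^{\lambda x}/\lambda$ with $\lambda\ne0$, all bounded gains satisfy*
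$$\liminf_{d\to\infty}\Big(J(-KX)-\inf_UJ(U)\Big)>0 .$$

*Proof.* If the limit inferior vanishes, Theorem 2 and analyticity make $1/f'$ affine on $[0,\infty)$. Since $f'>0$, the function $f$ has the stated form. The converse is Theorem 1 with Corollary 1(b). ∎

## 4 Relationship Between Spectral and Risk-Sensitive Game Problems

By (5), the index $\theta_i$ has the sign of $\kappa_i$, and $\theta_i=\kappa_i+O(\kappa_i^2)$ for the indices of Corollary 1(a). A decision-maker who dislikes a spread-out spectrum thus behaves as a risk-averse one in [1]. The degree of aversion depends on the opponents and, through $D_i$, on the cost of the mean. Not every risk-averse behavior arises in this way.

**Corollary 3.** *Assume (N), with all coefficients multiples of the identity that do not depend on $d$. Let $\bar\theta$ be the supremum of the indices for which (2) is solvable on $[0,T]$, and let $0<\theta<\bar\theta$. The feedback (1) is asymptotically optimal for some $f$ satisfying (F) if and only if*
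$$\theta^2\rho'(\theta)<1 .$$
*This inequality implies $\theta<\bar\theta/2$.*

*Proof.* Necessity is Theorem 2. For sufficiency, apply Theorem 1 with $1/\kappa=1/\theta+\rho(\theta)$.

Let $s_1$ be the top eigenvalue of the operator $\mathcal K$ of Lemma 1 below. It has multiplicity at least $d$, so $\theta^2\rho'(\theta)\ge(\theta s_1)^2/(1-\theta s_1)^2$. Hence $\theta s_1<1/2$. By the finite-horizon bounded real lemma [13], $P^\vartheta$ exists whenever $0\le\vartheta<1/s_1$. It dominates the solution of (3), so $\bar\theta\ge1/s_1$. ∎

**Example.** Take $B_1=0$, $X_0=0$, no running state cost, and $B_2=R=Q(T)=\Sigma=I$. Then $P(t)=[1+(1-\theta)(T-t)]^{-1}$ and $\bar\theta=1+1/T$. Equation (5) becomes
$$\frac1\kappa=\frac1\theta+\frac{d}{d\theta}\Big[\frac{\theta}{1-\theta}\log\big(1+(1-\theta)T\big)\Big].$$

## 5 Proof of the Main Results

### 5.1 Reduction to one decision-maker

Fix $i$, freeze the other feedback laws and drop the index. Then $dY=(AY+B_2u)dt+d\xi$ with $Y_0=0$.

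Completing the square shows that the part of $\mathbf L$ involving $\bar X$ and $\bar U$ equals
$$D+\int_0^T(\bar U+\bar K\bar X)^\top\hat R(\bar U+\bar K\bar X)\,dt .$$
Since $\tau f$ is monotone in the positive semidefinite order, we may replace this part by $D$. The case $\kappa=0$ follows from the same completion for $Y$.

Let $\xi_*=1+\sup_t\|\xi_t\|$. A $d\times d$ matrix with independent centered entries of a fixed law, with all moments finite, has norm $O(\sqrt d)$ in every $L^p$ [14]. By Doob's inequality, all moments of $\xi_*$ are bounded.

Consider any bounded gain $K$. Put $A_c=A-B_2K$ and $Q_c=Q+K^\top RK$. Let $\Phi$ and $\tilde\Phi$ be the transition matrices of $A_c$ and $\tilde A$. Under $u=-KY$, integration by parts gives $\|Y_t\|\le C\xi_*$.

For real $\vartheta$, the matrix $P^\vartheta$ is positive semidefinite and increasing in $\vartheta$. If $P^\theta$ is bounded for some $\theta\ge0$, Gronwall's inequality then shows that $P^\vartheta$ is bounded and holomorphic in a complex neighborhood of $[0,\theta]$ whose width does not depend on $d$.

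Now perturb the feedback to $u'=-KY'+v$. The difference $\eta=Y'-Y$ solves $\dot\eta=A_c\eta+B_2v$, and
$$\mathbf L'=\mathbf L+\mathbf C+\mathbf C^\top+\eta_T^\top Q(T)\eta_T+\int_0^T\big(\eta^\top Q\eta+(u'-u)^\top R(u'-u)\big)dt. \tag{7}$$
The cross term is $\mathbf C=\eta_T^\top Q(T)Y_T+\int_0^T(\eta^\top Q_cY-v^\top RKY)dt$. Itô's formula for $\eta^\top P^\vartheta Y$ gives
$$\mathbf C=\int_0^T\eta^\top P^\vartheta(d\xi-\vartheta\Sigma P^\vartheta Y\,dt)+\int_0^Tv^\top(B_2^\top P^\vartheta-RK)Y\,dt. \tag{8}$$

### 5.2 A resolvent guess functional

In this subsection $\vartheta$ is a bounded complex number for which $P=P^\vartheta$ is bounded, and $\Gamma=\Gamma^\vartheta$. Put
$$\delta(t)=\int_t^T\tau\big(\Sigma(P+\vartheta P\Gamma P)\big)ds,\qquad\text{so that }\delta(0)=\rho(\vartheta).$$
Define $\mathcal K\succeq0$ on $L^2([0,T];\mathbb R^d)$ by
$$\langle\phi,\mathcal K\phi\rangle=y_T^\top Q(T)y_T+\int_0^Ty^\top Q_cy\,dt,\qquad\dot y=A_cy+\Sigma^{1/2}\phi,\quad y_0=0 .$$
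It is bounded and has trace at most $Cd$. Let $(s_k,\phi_k)$ be its eigenpairs, and let $\pi_d$ give mass $s_k/d$ to each $s_k$.

**Lemma 1.** *We have $\rho(\vartheta)=\int(1-\vartheta s)^{-1}\pi_d(ds)$. For real $\vartheta$, $1-\vartheta s_k\ge c$ and $\delta\ge0$. If $\operatorname{Im}\vartheta\le0$, then $\operatorname{Im}\delta\le0$ and $\operatorname{Im}P\preceq0$.*

*Proof.* Let $\mathcal V\phi=\Sigma^{1/2}Py$. Differentiating $y^\top Py$ gives $\mathcal K=\mathcal V+\mathcal V^\top-\vartheta\mathcal V^\top\mathcal V$. Therefore $1-\vartheta\mathcal K=(1-\vartheta\mathcal V)^\top(1-\vartheta\mathcal V)$.

Moreover $(1-\vartheta\mathcal V)^{-1}=1+\vartheta\tilde{\mathcal V}$, where $\tilde{\mathcal V}$ has the bounded Volterra kernel $\Sigma^{1/2}P(t)\tilde\Phi(t,s)\Sigma^{1/2}$. This gives the lower bound on $1-\vartheta s_k$, and also
$$\mathcal K(1-\vartheta\mathcal K)^{-1}=\tilde{\mathcal V}+\tilde{\mathcal V}^\top+\vartheta\tilde{\mathcal V}\tilde{\mathcal V}^\top .$$
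This trace-class operator has a continuous kernel with diagonal $\Sigma^{1/2}(P+\vartheta P\Gamma P)\Sigma^{1/2}$. Hence
$$\delta(t)=\frac1d\sum_k\frac{s_k}{1-\vartheta s_k}\int_t^T|\phi_k|^2ds,$$
which proves the claims on $\rho$ and $\delta$.

Finally, $Z=\operatorname{Im}P$ solves $-\dot Z=\tilde A^\dagger Z+Z\tilde A+(\operatorname{Im}\vartheta)P^\dagger\Sigma P$ with $Z(T)=0$, where $\dagger$ is the conjugate transpose. ∎

Define
$$\Xi^\vartheta_t=\int_0^t\Phi(s,0)^\top P\,(d\xi-\vartheta\Sigma PY\,ds),$$
so that $\|\Xi_t^\vartheta\|\le C\xi_*$. Part (iii) of the next lemma plays the role of Girsanov's theorem, with the resolvent in place of the exponential density.

**Lemma 2.** *Let $u=-KY$ and $\vartheta=\tau[(\zeta-\rho(\vartheta)-D)^{-1}]$. Assume either that $\operatorname{Im}\vartheta\le0$ and $\operatorname{Im}\zeta\ge c$, or that $\vartheta\le0$ and $\zeta\le-c$. Then:*

*(i) $\mathbb E\,|\tau[(\zeta-\mathbf L)^{-1}]-\vartheta|\to0$.*

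*(ii) $\mathbb E\,\tau\log|\zeta-\mathbf L|=\tau\log|\zeta-\rho(\vartheta)-D|+\operatorname{Re}\big[\vartheta\big(\rho(\vartheta)-\int_0^T\tau(\Sigma P)dt\big)\big]+o(1)$.*

*(iii) $\sup_t\mathbb E\,\big|\mathbb E[(\Xi^\vartheta_T-\Xi^\vartheta_t)(\zeta-\mathbf L)^{-1}\mid\mathcal F_t]\big|_2^2\to0$.*

*Proof.* Set
$$H_t=D+\delta(t)+Y_t^\top PY_t+\int_0^tY^\top Q_cY\,ds,\qquad G=(\zeta-H)^{-1},\qquad W=YGY^\top .$$
Then $H_0=D+\rho(\vartheta)$ and $H_T=\mathbf L$. By Lemma 1, $\|G\|\le C$ for every real value of $Y$. The two errors to be controlled are
$$\chi_1=\tau G-\vartheta,\qquad\chi_2=\tau(P\Sigma PW^\circ),\qquad\text{where }W^\circ=W-\vartheta\Gamma .$$
Both vanish at $t=0$.

*Itô's formula.* Let $\sum_E$ run over the noise directions $E=d^{-1/2}S_0e_ke_l^\top$, with weight $1$, and $E=d^{-1/2}M_0e_ke_l^\top$, with weight $\nu$. For any matrix $Z$,
$$\sum_EEZE^\top=\tau(Z)\Sigma,\qquad\sum_EE^\top ZE=\tau(\Sigma Z),\qquad\sum_EEZE=d^{-1}\Sigma Z^\top .$$
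The derivatives in direction $E$ are $\partial H=E^\top PY+Y^\top PE$, $\partial^2H=2E^\top PE$ and $\partial G=G\,\partial H\,G$.

Write $\simeq$ for equality up to an error with $|\cdot|_1\le Cd^{-1/2}\xi_*^6$. The third derivatives of $G$, $W$ and $\Xi G$ are sums of boundedly many products, each containing three factors $E$ or $E^\top$. Each product has rank at most one and norm at most $Cd^{-3/2}\xi_*^5$. The third derivative of $\log\det(\zeta-H)$ is the trace of such a sum. There are $d^2$ jump directions, so up to $\simeq$ the jump part of the generator equals its second-order Taylor term.

The equations for $P$, $\Gamma$ and $\delta$ now give the following drifts, where $s\ge t$ in the third line:
$$\begin{aligned}G:&\quad\simeq\ \mathcal D:=G(\chi_1Y^\top P\Sigma PY+\chi_2)G,\\W^\circ:&\quad\simeq\ \tilde AW^\circ+W^\circ\tilde A^\top+\chi_1(\Sigma+\Sigma PW+WP\Sigma)+Y\mathcal DY^\top,\\(\Xi_s-\Xi_t)G_s:&\quad\simeq\ \chi_1\Phi(s,0)^\top P\Sigma PYG+(\Xi_s-\Xi_t)\mathcal D,\\d^{-1}\log|\det(\zeta-H)|:&\quad\simeq\ \operatorname{Re}\big[\vartheta^2\tau(P\Sigma P\Gamma)-\chi_1\chi_2\big].\end{aligned}$$

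*The errors vanish.* Fix $t$ and put $Z_s=\tilde\Phi(t,s)^\top P(t)\Sigma P(t)\tilde\Phi(t,s)$. The terms with $\tilde A$ cancel in the drift of $\tau(Z_sW_s^\circ)$, and this process ends at $\chi_2(t)$.

One noise direction changes $\tau G$ or $\tau(ZW^\circ)$ by at most $Cd^{-3/2}\xi_*^3$. Their martingale parts therefore have second moments $O(1/d)$. Thus $\chi=|\chi_1|+|\chi_2|$ satisfies
$$\chi(t)\le C\xi_*^4\int_0^t\chi\,ds+R_t,\qquad\sup_t\mathbb ER_t^2\le C/d .$$
Gronwall's inequality and tightness of $\xi_*$ give $\chi(t)\to0$ in probability, uniformly in $t$. Since $\chi\le C\xi_*^2$, the convergence holds in every $L^p$.

This proves (i). The last drift gives (ii). The third drift shows that the conditional expectation $Z$ in (iii) satisfies $\mathbb E|Z|_1\to0$. Finally $(\mathbb E|Z|_2^2)^2\le\mathbb E|Z|_1\,\mathbb E\|Z\|^3$, which gives (iii). ∎

### 5.3 Proof of Theorem 1 for $\kappa>0$

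Put $z=1/\kappa$ and $\omega_0=z-\rho(\theta)$, and define
$$\vartheta(\omega)=\tau[(\omega-D)^{-1}],\qquad\zeta(\omega)=\omega+\rho(\vartheta(\omega)).$$
Then $\vartheta(\omega_0)=\theta$, $\zeta(\omega_0)=z$, and $\zeta'=1-\rho'(\vartheta)\tau[(\omega-D)^{-2}]$.

By Lemma 1, $\rho'$ is nonnegative and increasing. So (4) gives $\zeta'\ge c$ on $[\omega_0,\infty)$. Since $\zeta''$ is bounded, this persists, with a smaller $c$, on a half-line longer by a fixed amount. The image of that half-line contains $[b,\infty)$ for a fixed $b<z$.

**Step 1: there is asymptotically no spectrum above $b$.** For $x\ge b$, choose a real $\omega$ with $\zeta(\omega)=x$, and replace it by $\omega+\mathrm i\epsilon$. For small $\epsilon$ this produces a pair $(\vartheta,\zeta)$ to which Lemma 2 applies, with
$$|\zeta-x|\le C\epsilon,\qquad\operatorname{Im}\zeta\ge c\epsilon,\qquad-C\epsilon\le\operatorname{Im}\vartheta\le0 .$$
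Let $\mu_d$ be the spectral distribution of $\mathbf L$. Taking imaginary parts in (i) gives $\mathbb E\mu_d([x-\epsilon,x+\epsilon])\le C\epsilon^2+o(1)$.

Cover a bounded interval by $O(1/\epsilon)$ such intervals. Let $d\to\infty$ and then $\epsilon\to0$. Since $\mathbb E\tau\mathbf L\le C$, we obtain $\mathbb E\mu_d([b,\infty))\to0$.

**Step 2: the gradient vanishes.** Let $f$ be a cap at a level at least $b$. Take the pair from Step 1 with $x=z$, so that $|\vartheta-\theta|\le C\epsilon$. On $[0,b]$ we have $f'(y)=z/(z-y)$. By Step 1,
$$\mathbb E\,|f'(\mathbf L)-z(\zeta-\mathbf L)^{-1}|_2^4\le C\epsilon^4+o(1).$$
Also $\|\Xi^\vartheta-\Xi^\theta\|\le C\epsilon\xi_*$. Apply (iii), and let $d\to\infty$ and then $\epsilon\to0$:
$$\sup_t\mathbb E\,\big|\mathbb E[(\Xi_T^\theta-\Xi_t^\theta)f'(\mathbf L)\mid\mathcal F_t]\big|_2^2\to0. \tag{9}$$
The same two limits in (ii) give (6).

**Step 3: optimality.** Let $u'$ be any deviation, and put $v=u'+KY'$. For $\vartheta=\theta$ the last term of (8) is zero. Integration by parts then gives
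$$\mathbf C=\int_0^Tv_t^\top B_2^\top\Phi(0,t)^\top(\Xi^\theta_T-\Xi^\theta_t)\,dt .$$
Let $m^2=\mathbb E\int_0^T|u'-u|_2^2dt$. Since $v=u'-u+K\eta$ and $\dot\eta=A\eta+B_2(u'-u)$, we have $\mathbb E\int|v|_2^2dt\le Cm^2$. As $v$ is adapted, (9) yields $|\mathbb E\tau(\mathbf Cf'(\mathbf L))|\le o(1)\,m$, uniformly over deviations.

Convexity gives Klein's inequality $\tau f(\mathbf L')\ge\tau f(\mathbf L)+\tau(f'(\mathbf L)(\mathbf L'-\mathbf L))$. Using (7) and $f'\ge1$,
$$J(u')-J(u)\ge cm^2-o(1)\,m\ge-o(1).\qquad∎$$

### 5.4 Proof of Theorem 1 for $\kappa<0$

Here $f_\kappa(x)=a\log(1+x/a)$, so it suffices to study $\tau\log(a+\mathbf L)$. The problem is not convex, and we prove a matching lower bound directly.

**Step 1: the cost of the feedback.** Fix $\vartheta\le0$ and use the gain associated with $\Pi=\Pi^\vartheta$. The derivative $\Pi'=\partial_\vartheta\Pi$ solves
$$\dot\Pi'+\tilde A^\top\Pi'+\Pi'\tilde A+\Pi\Sigma\Pi=0,\qquad\Pi'(T)=0 .$$
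Integrating $\frac d{dt}\tau(\Pi'\Gamma)$ gives $\int\tau(\Sigma\Pi')dt=\int\tau(\Sigma\Pi\Gamma\Pi)dt$. Thus $\Lambda'(\vartheta)$ equals the value $\rho(\vartheta)\ge0$ of this gain.

Now $\Psi'(w)=r'(w)\,[a-w+\Lambda'(-r(w))]$, with $r'<0$. In particular $\Psi'(a)\le0$, so every minimizer solves $w=a+\Lambda'(-r(w))$.

Since $\Pi^\theta=P$, the calibrated minimizer is $w=a+\rho(\theta)$, which is (5). Lemma 2(ii) with $\zeta=-a$ gives
$$\mathbb E\,\tau\log(a+\mathbf L)=\min\Psi+o(1),$$
and this is (6).

**Step 2: an exponential bound for each portfolio.** Let $u$ now be arbitrary. Fix $x\in\mathbb R^d$ and $r\in[0,1/a]$. Put $y=Yx$, $\sigma=|x|^2/d$, $\Pi=\Pi^{-r}$ and
$$F_t=y^\top\Pi y+\int_0^t\big(y^\top Qy+(ux)^\top R(ux)\big)ds,\qquad\text{so that }F_T=x^\top(\mathbf L-D)x .$$
For a noise direction $E$, let $\alpha=y^\top\Pi Ex$ and $\beta=\frac12(Ex)^\top\Pi Ex\ge0$. Then
$$\sum_E\alpha^2=\sigma\,y^\top\Pi\Sigma\Pi y,\qquad\sum_E\beta=\tfrac d2\sigma\,\tau(\Sigma\Pi).$$

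Consider the drift of $e^{-F/2}$, divided by $e^{-F/2}$. By (3) and completion of the square, its first-order part is at most $-\frac r2y^\top\Pi\Sigma\Pi y$. A Brownian direction contributes $\alpha^2/2-\beta$. A jump direction contributes
$$e^{-\alpha-\beta}-1+\alpha\le\alpha^2/2-\beta+\big(|\alpha|\beta+\beta^2+|\alpha|^3e^{|\alpha|}\big).$$
A nonnegative local martingale is a supermartingale. Therefore
$$\mathbb E\exp\Big(-\tfrac12x^\top(\mathbf L-D)x-\tfrac d2\Lambda(-r)-\mathcal E_r(x)\Big)\le1, \tag{10}$$
where
$$\mathcal E_r(x)=\int_0^T\Big[\tfrac12|\sigma-r|\big(y^\top\Pi\Sigma\Pi y+d\,\tau(\Sigma\Pi)\big)+\sum_{E\text{ jump}}\big(|\alpha|\beta+\beta^2+|\alpha|^3e^{|\alpha|}\big)\Big]dt .$$

**Step 3: averaging over portfolios.** Let $\bar w=e^{\Psi(a)}$, which is bounded. Take a grid of mesh $1/d$ in $[a,\bar w+1]$. For a grid point $w$, let $\mathcal Z_w$ be the integral of the exponential in (10), with $r=r(w)$, against the Gaussian law $N(0,(w+D)^{-1})$. Then $\mathbb E\mathcal Z_w\le1$. With probability at least $1-C/d$, every $\mathcal Z_w$ is at most $d^2$.

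Fix such an outcome with $\xi_*\le m$. Let $r_0=\tau[(a+\mathbf L)^{-1}]$. Since $\mathbf L\succeq D$, we have $r_0=r(w_0)$ for some $w_0\ge a$.

If $w_0\ge\bar w$, Jensen's inequality gives $\tau\log(a+\mathbf L)\ge-\log r_0\ge\log w_0\ge\min\Psi$.

Otherwise, take a grid point $w$ within $1/d$ of $w_0$. Change the Gaussian law in $\mathcal Z_w$ to $\gamma=N(0,(a+\mathbf L)^{-1})$ and apply Jensen's inequality:
$$\tau\log(a+\mathbf L)\ge\tau\log(w+D)+(a-w)r_0-\Lambda(-r(w))-\frac2d\Big(\log\mathcal Z_w+\int\mathcal E_{r(w)}\,d\gamma\Big). \tag{11}$$

It remains to bound the last integral. Variation of constants gives
$$|Y_tx|^2\le C\Big(m^2|x|^2+\int_0^T|ux|^2ds\Big)\le C_m\,x^\top(a+\mathbf L)x .$$
Under $\gamma$, the vectors $x$ and $y$ are therefore Gaussian with covariances bounded by $C_m$, whatever the strategy. This has three consequences:

- $\sigma-r(w)$ is $O(d^{-1/2})$ in $L^2(\gamma)$, while its cofactor in $\mathcal E$ is $O_m(d)$.
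- $\sqrt d\,\alpha$ is a product of two Gaussian variables of bounded variance.
- $d\beta\le Cx_l^2$, where $l$ is the column of $E$.

Each of the $d^2$ jump terms thus has mean $O_m(d^{-3/2})$ for large $d$. Hence $\int\mathcal E\,d\gamma\le C_m\sqrt d$.

By (11), $\tau\log(a+\mathbf L)\ge\min\Psi-C_md^{-1/2}$ with probability at least $1-\mathbb P(\xi_*>m)-C/d$. On the remaining event, $\tau\log(a+\mathbf L)\ge\log a$. Letting $d\to\infty$ and then $m\to\infty$ gives
$$\inf_u\mathbb E\,\tau\log(a+\mathbf L)\ge\min\Psi-o(1).\qquad∎$$

### 5.5 Proof of Theorem 2

Write $\varphi=f'$ and $Q_T=Q(T)$. By Gaussian concentration there is a fixed $m$ with $\mathbb P(\xi_*>m+t)\le e^{-cd(1+t^2)}$ for $t\ge0$. The event $\{\xi_*>m\}$ therefore contributes $o(1)$ to all expectations below. Outside it, the spectra lie in a fixed interval $[0,\ell]$.

**Step 1: the limiting spectrum.** Pass to a subsequence along which $\pi_d\to\pi$. Apply Lemma 2(i) with $D=0$, small $\vartheta$ in the lower half-plane, and $\zeta=1/\vartheta+\rho(\vartheta)$. The limits of these $\zeta$ fill an open set, so $\mu_d\to\mu$ in probability. By analytic continuation, $g(\zeta)=\int(\zeta-y)^{-1}\mu(dy)$ satisfies
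$$\zeta=\frac1{g}+\int\frac{\pi(ds)}{1-gs}\qquad(\zeta\notin\mathbb R). \tag{12}$$
The variance of $\mu$ is $\int s\,\pi(ds)$. It is positive because, by (N), $\mathcal K$ has $d$ eigenvalues at least $c$.

Taking imaginary parts in (12),
$$\int\frac{|g|^2s\,\pi(ds)}{|1-gs|^2}=1-\frac{\operatorname{Im}\zeta}{\operatorname{Im}(1/g)}<1. \tag{13}$$
Subtract (12) at two points and use Cauchy–Schwarz with (13). This gives a bound known for freely infinitely divisible laws [15]:
$$|\zeta_1-\zeta_2|\le2\,|1/g(\zeta_1)-1/g(\zeta_2)|. \tag{14}$$
At an atom $x$ we have $1/g(x+\mathrm i0)=0$. So $\mu$ has at most one atom, and its support is infinite.

**Step 2: the first-order condition.** Let $v$ be adapted and odd in $\xi$, hence centered, with $\|v\|\le C\xi_*$. Replacing $v$ by $\epsilon v$ in (7) changes $J$ by $2\epsilon\,\mathbb E\tau(\mathbf C\varphi(\mathbf L))+O(\epsilon^2)$, uniformly for large $d$. Asymptotic optimality therefore forces $\mathbb E\tau(\mathbf C\varphi(\mathbf L))\to0$.

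Use (8) with $\vartheta=0$, and put $\Delta=B_2^\top P^0-RK$. A noise increment $E$ at time $t$ changes $\mathbf L$, to first order, by $p_t^\top E+E^\top p_t$, where
$$p_t=\Phi(T,t)^\top Q_TY_T+\int_t^T\Phi(s,t)^\top Q_cY_s\,ds .$$
In an eigenbasis of $\mathbf L$, the derivative of $\varphi(\mathbf L)$ multiplies entries by the divided differences $\varphi^{[1]}(x,y)=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi^{[1]}(x,x)=\varphi'(x)$. Gaussian integration by parts in the Itô integral [16] gives
$$\mathbb E\int_0^T\tau\big(\eta^\top P^0\Sigma\,p\;\psi_d(\mathbf L)+v^\top\Delta Y\varphi(\mathbf L)\big)dt\to0, \tag{15}$$
where $\psi_d(x)=\int\varphi^{[1]}(x,y)\mu_d(dy)+\varphi'(x)/d$. In probability, $\psi_d$ converges uniformly on $[0,\ell]$ to
$$\psi(x)=\int\varphi^{[1]}(x,y)\,\mu(dy).$$

**Step 3: perturbations near the terminal time.** Fix a small $h>0$, and first take $v=\Delta Y\mathbf 1_{[T-h,T]}$. Put $I_h=\int_{T-h}^T|\Delta|_2^2dt$.

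The second term in (15) is at least $cI_h-o(1)$, because $\Gamma^0\succeq c$ on $[T/2,T]$. The first is at most $Ch^{3/2}I_h^{1/2}+o(1)$ in absolute value. Hence $\limsup_dI_h\le Ch^3$. Consequently the deterministic matrix
$$\Theta=-\frac2{h^2}(Q_T\Sigma Q_T)^{-1}\int_{T-h}^T(B_2B_2^\top)^{-1}B_2\Delta\,dt$$
satisfies $\limsup_d|\Theta|_2\le C$, uniformly in $h$.

Next take $v=B_2^\top(B_2B_2^\top)^{-1}(Q_T\Sigma Q_T)^{-1}V\,\mathbf 1_{[T-h,T]}$, with $V$ measurable at time $T-h$. On this interval,

- $\eta_t=(t-T+h+O(h^2))(Q_T\Sigma Q_T)^{-1}V$;
- $P^0=Q_T+O(h)$ and $p=Q_TY_T+O(h\xi_*)$;
- $\mathbb E\sup_t\|Y_t-Y_T\|^2\le Ch$.

Extend $\varphi$ and $\psi$ as constants beyond $\ell$ for the rest of this step and the next. Dividing (15) by $h^2/2$ gives
$$\limsup_d|\mathbb E\tau(V^\top Z)|\le Ch^{1/2}\limsup_d(\mathbb E|V|_2^2)^{1/2},\qquad Z=Y_T\psi(\mathbf L)-\Theta Y_T\varphi(\mathbf L).$$
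Choose $V$ by the same formula as $Z$, with $T$ replaced by $T-h$ in $Y_T$ and in the cost matrix, keeping the weight $Q_T$. This $V$ is odd in $\xi$, and $\|V\|\le C_h\xi_*$.

By polynomial approximation, continuous functional calculus is norm-continuous on bounded sets, uniformly in $d$. Hence $\limsup_d\mathbb E|V-Z|_2^2\to0$ as $h\to0$. Letting $h=h_d\to0$ slowly, we obtain deterministic matrices $\Theta$ with
$$|\Theta|_2\le C,\qquad\mathbb E\,|Y_T\psi(\mathbf L)-\Theta Y_T\varphi(\mathbf L)|_2^2\to0. \tag{16}$$

**Step 4: $\Theta$ is asymptotically scalar.** Multiply the matrix in (16) on the right by $\varphi(\mathbf L)^{-1}Y_T^\top$. It follows that $\Theta Y_TY_T^\top$ is asymptotically symmetric, in mean square for $|\cdot|_2$.

Write $Y_T=\Gamma^{1/2}\mathcal N$, where $\Gamma=\Gamma^0(T)$ and $\mathcal N$ has independent $N(0,1/d)$ entries. Put $\Theta'=\Gamma^{-1/2}\Theta\Gamma^{1/2}$ and $\mathcal W=\mathcal N\mathcal N^\top-1$. Wick's formula gives $\mathbb E[\mathcal WM\mathcal W]=\tau(M)+M^\top/d$. Therefore
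$$\mathbb E\,|\Theta'\mathcal N\mathcal N^\top-\mathcal N\mathcal N^\top\Theta'^\top|_2^2=|\Theta'-\Theta'^\top|_2^2+2\,|\Theta'-\tau(\Theta')|_2^2 .$$
Along a subsequence, then, $|\Theta-\vartheta_*|_2\to0$ for a real number $\vartheta_*$.

The limiting law of $\mathcal N^\top\mathcal N$ has no atom at zero [8]. We may thus cancel $Y_T$ in (16), and obtain
$$\int\frac{\varphi(x)-\varphi(y)}{x-y}\,\mu(dy)=\vartheta_*\varphi(x)\qquad(x\in\operatorname{supp}\mu). \tag{17}$$
This equation replaces the relation $\varphi'=\lambda\varphi$ that characterizes exponential utility.

**Step 5: solving (17).** Extend the original $\varphi$ to a $C^1$ function on $\mathbb R$. For nonreal $\zeta$, define
$$\mathcal H(\zeta)=\frac1{g(\zeta)-\vartheta_*}\int\frac{\varphi(y)\,\mu(dy)}{\zeta-y}.$$
With $x=\operatorname{Re}\zeta$,
$$\mathcal H(\zeta)-\varphi(x)=\frac1{g(\zeta)-\vartheta_*}\Big(\vartheta_*\varphi(x)-\int\frac{\varphi(x)-\varphi(y)}{\zeta-y}\,\mu(dy)\Big).$$
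The bracket is locally bounded. By (17) and dominated convergence, it tends to zero as $\zeta$ approaches a point of the support that is not an atom.

Call a real $z$ *exceptional* if $g(\zeta_k)\to\vartheta_*$ along some nonreal sequence $\zeta_k\to z$. If $\vartheta_*=0$, there is no such point, by (12). Otherwise (14) shows that there is at most one, and that $|g(\zeta)-\vartheta_*|\ge c|\zeta-z|$ near it.

So $\mathcal H$ extends continuously across the real axis, except possibly at $z$ and at the atom, and it equals $\varphi$ on the rest of the support. By Morera's theorem and these bounds, $\mathcal H$ is meromorphic, with at most one simple pole, located at $z$.

If $\vartheta_*=0$, then $\mathcal H$ is bounded at infinity and hence constant. If $\vartheta_*\ne0$, it vanishes at infinity, so $\mathcal H(\zeta)=\alpha/(z-\zeta)$ with $\alpha\ne0$.

At an atom $x$ we have $g(x+\mathrm i\epsilon)\to\infty$, so $\mathcal H(x)=\varphi(x)$ there as well. A point of the support that is not an atom is not isolated, so it cannot be the pole, because $\varphi$ is locally bounded. Thus $1/\varphi$ is affine on $\operatorname{supp}\mu$. If $\vartheta_*\neq0$, then also $z\notin\operatorname{supp}\mu$ and $g(z)=\vartheta_*$.

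**Step 6: the stability inequality.** For the Riccati gain of index $\theta>0$,
$$\Delta=B_2^\top(P^0-P^\theta)=-\theta(T-t)B_2^\top Q_T\Sigma Q_T+O((T-t)^2).$$
Hence $\Theta=\theta+O(h)$ and $\vartheta_*=\theta$. Letting $\zeta\to z$ in (13) gives
$$\theta^2\int\frac{s\,\pi(ds)}{(1-\theta s)^2}=1-\frac{g(z)^2}{|g'(z)|}<1 .$$
By Lemma 1, the left side is the limit of $\theta^2\rho'(\theta)$. Starting the argument from a subsequence that attains the limit superior completes the proof. ∎

## 6 Concluding Remarks

For large matrix-valued linear-quadratic games, the log-determinant plays the role that the exponential plays for scalar costs. It leads to the same Riccati system, with indices fixed by calibration, and it accommodates Poisson jumps. For nondegenerate Brownian teams, it is the only nonlinear smooth spectral criterion with a bounded linear solution.

The results are asymptotic in $d$, and we give no rate. We have not treated regime switching, adversarial teams, or the existence of calibrated indices in non-cooperative games with large curvatures. Finding the optimal nonlinear strategies for other spectral criteria, such as the matrix exponential, remains open.
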